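# Counting the Bits of Buckwild!: The Rate–Distortion Function of SGD with Unbiased Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Buckwild! runs stochastic gradient descent (SGD) on a fixed-point grid, using unbiased rounding. Its convergence proof depends on unbiasedness far more than on the grid, so we ask how many bits per weight the best possible number format would need. Our main result is a transport-based lower bound on the entropy of the iterate. It holds for every format, including vector codebooks that change over time. We pair it with a lattice version of Buckwild! and apply it in three ways: (1) we find the exact rate–distortion function of SGD for high-dimensional Gaussian mean estimation; (2) we prove a noise floor, with a sharp constant, for every smooth convex objective, and a non-convex analogue; and (3) we show that when each write touches one entry, fixed point is asymptotically optimal among all formats.

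## 1 Introduction

To minimize $\mathbf E[\tilde f(x)]$ over $x\in\mathbb R^n$ with little memory, one can run SGD with a rounding step,
$$x_{t+1}=x_t-\tilde Q_t\big(\alpha\nabla\tilde f_t(v_t)\big).\tag{1}$$
Here $\alpha$ is the step size, $v_t$ is a possibly stale copy of $x_t$, and $\tilde Q_t$ rounds to a grid at random and without bias. Golovin et al. [3] used such rounding to store weights compactly, and Gupta et al. [4] used it to train neural networks. De Sa, Zhang, Olukotun and Ré [1] combined it with the lock-free execution of Hogwild! [2], named the result Buckwild!, and bounded its convergence rate.

Their analysis asks little of the number format. The martingale argument needs unbiased rounding with small error. The atomic additions need the representable updates to be closed under addition. Every lattice meets both requirements, and a sequential run could use any codebook. This raises a question: *over all number formats, how few bits per weight does SGD with unbiased rounding need to reach a given error?*

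Earlier analyses treat particular formats. For a grid of spacing $\delta$, the limiting error is $O(\delta)$ [1, 5]. Li and De Sa [6] give dimension-free bounds for several scalar formats, and Wang and Mahoney [7] derive scaling laws and bit allocations. The closest lower bound we know is that of Yang et al. [8, Theorem 3]. For a one-dimensional quadratic, a uniform grid and a constant step size, they show that the squared error is at least an unspecified constant times $\sigma\delta$, where $\sigma$ is the gradient noise. Fixed-point SGD therefore uses about twice the bits needed to write down its answer. Their result leaves open whether a better format removes this factor. Leighton and Rivest [10] found a similar doubling for time-invariant automata that estimate the bias of one coin; see [11] for a survey. Kim [9] constrains the bits of the gradients, whereas we constrain those of the weights.

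We show that no format removes the factor, and we determine the constants. Let $\sigma$ and $s$ be the per-weight scales of the gradient noise and of the unknown optimum.

1. For Gaussian mean estimation, squared error $d$ per weight requires
$$b^*(d)=\tfrac12\log_2\Big(1+\frac{s^2}{d}\Big)+\tfrac12\log_2\Big(1+\frac{\sigma^2}{d}\Big)$$
bits per weight. A lattice version of Buckwild! comes within $O(\log n/n)$ of this for every $d$, under any delay distribution with finite mean.
2. For every smooth convex objective, $b$ bits leave a first-order optimality gap of at least $n\sigma s\,2^{-b}$, whatever the curvature. The constant is sharp. A related bound holds without convexity.
3. In the hardware model of [1], where each write touches one entry, suitably scaled fixed point is optimal at high precision, up to $O(\log n/n)$ bits per weight. For dense Gaussian noise, good lattices lower the error by a factor $\sqrt e$ at equal grid density.

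Our tools come from several places. We use Fathi's transport inequality [12]; Bai, Wu and Özgür [13] used inequalities of this kind for information-theoretic converses. Our potential is a maximal correlation, whose monotonicity in the convex order is known [14]. The upper bound uses the Delaunay rounding of Pagès and Wilbertz [15], Rogers' covering lattices [16], and a standard entropy estimate for shifted lattices [17].

## 2 Main Result

A format may be arbitrarily fine wherever the iterate happens to be, so a general lower bound cannot rest on a grid spacing. We work with entropy instead. If $\theta$ is the unknown optimum, then
$$H(x_t)=I(\theta;x_t)+H(x_t\mid\theta).\tag{2}$$
The first term is what the iterate has learned, and classical rate–distortion theory bounds it. The second term is stored noise. Our main result says that unbiased rounding forces this term to be large as well.

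Logarithms and entropies are in base 2 unless we write $\ln$. Throughout, random vectors have finite second moments. The *radius* of a random vector $Y\in\mathbb R^n$ with differential entropy $h(Y)$ is
$$\rho(Y)=2^{h(Y)/n}/\sqrt{2\pi e},$$
and is $0$ if $Y$ has no density. Gaussians maximize entropy, so $n\rho(Y)^2\le\mathbf E\|Y-\mathbf EY\|^2$, and $N(0,\sigma^2I)$ has radius $\sigma$. The same fact gives Shannon's bound: for any function $\chi$,
$$I(\theta;x)\ge\frac n2\log\frac{n\rho(\theta)^2}{\mathbf E\|\theta-\chi(x)\|^2}.\tag{3}$$

Sparse gradients have no density, so we measure noise in a more flexible way.

**Definition 1.** A random vector $g$ has *width at least* $\sigma$ if every random vector $Y$ can be coupled with $g$ so that
$$\mathbf E\big[Y^T(\mathbf Eg-g)\big]\ge n\sigma\rho(Y).$$

**Statement 1.** *Every $g$ has width at least $\rho(g)$.*

*Proof.* If either radius is zero, use the independent coupling. Otherwise we apply [12, Theorem 1.1]. It states that if $\mu$ is centered and $\nu$ is arbitrary, then
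$$W_2(\mu,\nu)^2\le2\,\mathrm{KL}(\mu\,\|\,N(0,I))+2\,\mathrm{KL}(\nu\,\|\,N(0,I)),$$
with divergences in nats. Take $\mu$ and $\nu$ to be the laws of $\mathbf Eg-g$ and $Y$. The second moments cancel, so the optimal coupling has $\mathbf E[Y^T(\mathbf Eg-g)]\ge n\ln(e\rho(g)\rho(Y))$. This proves the claim when $\rho(g)\rho(Y)=1$, and rescaling $Y$ gives the general case. ∎

### 2.1 Modeling Low Precision

**Definition 2.** A *run* consists of deterministic step sizes $\alpha_t>0$, updates $g_t$, and discrete iterates $x_t$ of finite entropy such that
$$\mathbf E[x_{t+1}\mid\mathcal F_t,g_t]=x_t-\alpha_tg_t.\tag{4}$$
Here $\mathcal F_t$ contains $\theta$, the history up to $x_t$, and the point $v_t$ read by step $t$. We write $\bar g_t=\mathbf E[g_t\mid\mathcal F_t]$.

For SGD, $g_t=\nabla\tilde f_t(v_t-\theta)$, where $\tilde f_t$ is a fresh sample independent of $\mathcal F_t$ and $\mathbf E\nabla\tilde f=\nabla f$. The run is *sequential* if $v_t=x_t$.

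We average over time with the step sizes as weights:
$$A_T=\sum_{t<T}\alpha_t,\qquad\langle a_t\rangle_T=\frac1{A_T}\sum_{t<T}\alpha_ta_t,\qquad\langle a_t\rangle=\limsup_{T\to\infty}\langle a_t\rangle_T.$$
A run is *stable* if $A_T\to\infty$ and $\sup_t\mathbf E\|x_t\|^2<\infty$. It *uses $b$ bits per weight* if $\langle H(x_t)\rangle\le nb$.

Three points about this model are worth noting.

- Condition (4) is the only restriction on the format. The codebook may be non-uniform, may couple all the weights, and may change at every step.
- Entropy is a lower bound on the expected length of every prefix encoding of $x_t$, including encodings with data-dependent scales. It is achievable within one bit for the whole vector. A fixed-length layout needs extra headroom against overflow.
- As in [1], rounding is exactly unbiased. Nearest rounding and saturation fall outside the model.

### 2.2 A Lower Bound for Every Format

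**Theorem 1.** *Consider a run in which the law of each $g_t$ given $\mathcal F_t$ has width at least $\sigma>0$. If $\langle H(x_t\mid\theta)\rangle_T\le n\beta$, then*
$$\sqrt{(1-4^{-\beta})\,\langle\mathbf E\|\bar g_t\|^2\rangle_T}\ \ge\ \sqrt n\,\sigma2^{-\beta}-\frac{\sqrt{\mathbf E\|x_T\|^2}}{A_T}.$$
*In particular, a stable run with $\langle H(x_t\mid\theta)\rangle\le n\beta$ satisfies*
$$\langle\mathbf E\|\bar g_t\|^2\rangle\ge\frac{n\sigma^2}{4^\beta-1}.$$

Equivalently, a mean update of squared size $d$ per weight requires $\frac12\log(1+\sigma^2/d)$ bits of stored noise. This is the capacity formula for a Gaussian channel, with signal and noise exchanged.

The proof is in Appendix A, and its idea is as follows. Let $\Psi_t$ be the largest value of $\mathbf E[x_t^TY]$ over standard Gaussian vectors $Y$ independent of $\theta$. Unbiased rounding cannot decrease this potential. An iterate with $\beta$ bits per weight leaves $Y$ uncertain by a radius of about $2^{-\beta}$ or more. We can align the undetermined part of $Y$ with the fresh gradient noise without disturbing its correlation with $x_t$. Each step therefore adds $\alpha_tn\sigma2^{-\beta}$ to the potential. This gain is linear in $\alpha_t$, so smaller steps do not suppress it. In a stable run, the mean update must cancel it.

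### 2.3 Lattice Buckwild!

Split the weights into $n/k$ *words* $x^{(j)}\in\mathbb R^k$. Give word $j$ a lattice $\Lambda_j$ with covering radius $r_j$. Let $\Lambda$ be the product lattice, let $\operatorname{vol}\Lambda$ be its covolume, and put
$$\|g\|_\Lambda=\sum_jr_j\|g^{(j)}\|.$$
*Lattice Buckwild!* runs (1), rounding each word of the update without bias to a vertex of the Delaunay cell that contains it. For $k=1$ this is ordinary stochastic rounding. In a lattice basis, each write is an addition of integer vectors.

We use the delay model of [1], with words in place of entries. Updates are atomic and serially ordered. Step $t$ reads word $j$ from $x_{t-\tau_{j,t}}$, where $x_t=x_0$ for $t<0$. Given $\theta$ and all earlier steps, each delay $\tau_{j,t}$ is stochastically dominated by a fixed variable $\tilde\tau$ with finite mean $\tau$.

Call a problem *regular* if $f$ is $c$-strongly convex with minimizer $0$, and
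$$\mathbf E\|\nabla\tilde f(x)-\nabla\tilde f(y)\|^2\le L^2\|x-y\|^2,\qquad0<\mathbf E\|\nabla\tilde f(0)\|^2<\infty.$$
We measure error by
$$\xi_t=x_t-\theta,\qquad J_t=\mathbf E\|\xi_t\|^2,\qquad\Gamma_t=\mathbf E\big[\xi_t^T\nabla f(\xi_t)\big].$$
For quadratics, the gap $\Gamma_t$ is twice the expected excess loss. For regular problems, $\Gamma_t\ge cJ_t$.

**Theorem 2.** *For a regular problem and a fixed $x_0$, lattice Buckwild! is stable for all sufficiently small $\alpha$, and*
$$\langle\Gamma_t\rangle_T\le\frac{J_0}{2\alpha T}+\big\langle\mathbf E\|\nabla\tilde f_t(\xi_t)\|_\Lambda\big\rangle_T+C\sqrt\alpha,\tag{5}$$
*where $C$ does not depend on $\alpha$ or $T$. Moreover, for each $w>0$ there is an $x_0$, depending only on $\Lambda$ and $w$, for which $\langle\mathbf E\|x_t\|^2\rangle\le nw$ implies*
$$\frac{\langle H(x_t)\rangle}n\le\log\frac{\sqrt{2\pi ew}}{(\operatorname{vol}\Lambda)^{1/n}}.\tag{6}$$

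**Corollary 1.** *Suppose also that $\mathbf E\|\theta\|^2=ns^2>0$. As $b\to\infty$, lattice Buckwild! on a suitable multiple of $\Lambda$, with suitable $x_0$ and $\alpha$, uses $b$ bits per weight and achieves*
$$\langle\Gamma_t\rangle\le(1+o(1))\,\sqrt{2\pi e}\;\frac{\mathbf E\|\nabla\tilde f(0)\|_\Lambda}{(\operatorname{vol}\Lambda)^{1/n}}\;s\,2^{-b}.$$

For a lattice $\Lambda_0\subset\mathbb R^k$ with covering radius $r$, define the scale-invariant *penalty*
$$\ell(\Lambda_0)=\log\frac{r\sqrt{2\pi e/k}}{(\operatorname{vol}\Lambda_0)^{1/k}}.$$
Rogers [16] showed that, for large $k$, there are lattices for which the volume of a ball of radius $r$ is at most $k(\ln k)^{O(1)}\operatorname{vol}\Lambda_0$. By Stirling's formula, these lattices have $\ell=O(\log k/k)$.

## 3 Applications

We now compare the two bounds. The convex lower bounds are stated for sequential runs. The delay model always permits zero delay, so they also limit any guarantee for asynchronous runs.

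### 3.1 Convex Case, Gaussian Mean Estimation

Let $\theta\sim N(0,s^2I)$ and $\nabla\tilde f(x)=x+\sigma z$, where $z\sim N(0,I)$, $s\ge0$ and $\sigma>0$. This is SGD on the squared loss, with observations drawn from $N(\theta,\sigma^2I)$.

**Theorem 3.** *Let $d>0$.*

*(a) Every stable sequential run that uses $b$ bits per weight and has $\langle J_t\rangle\le nd$ satisfies $b\ge b^*(d)$.*

*(b) Let $\Lambda_0\subset\mathbb R^k$ be a lattice, where $k$ divides $n$, and let $\eta>0$. With suitable $x_0$ and $\alpha$, lattice Buckwild! on scaled copies of $\Lambda_0$ has $\langle J_t\rangle\le nd$ and uses $b^*(d)+\ell(\Lambda_0)+\eta$ bits per weight, for all admissible delays.*

With $k=n$ and a Rogers lattice, the two bounds differ by $O(\log n/n)$, uniformly in $d$. So $b^*$ is the exact rate–distortion function as $n\to\infty$. Delays reduce the step size at which we attain it, but they cost no bits.

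Theorem 3 concerns long-run error. Appendix D shows that tuning the run to one final iterate saves at most $1+o(1)$ bits per weight as $d\to0$.

### 3.2 Convex Case, General Objectives

For small $d$, the equation $b=b^*(d)$ reads $d\approx\sigma s2^{-b}$. This law does not depend on the objective.

**Theorem 4.** *Let $f$ be convex with Lipschitz gradient, and let $\nabla\tilde f(x)$ have width at least $\sigma$ for every $x$. Let $\theta$ have any law with $\rho(\theta)=s>0$. Then every stable sequential run that uses $b$ bits per weight satisfies*
$$\langle\Gamma_t\rangle\ge n\sigma s\,2^{-b}.$$

Take any regular problem with $N(0,\sigma^2I)$ gradient noise and $\theta\sim N(0,s^2I)$. On copies of $\Lambda_0$ we have $\mathbf E\|\nabla\tilde f(0)\|_\Lambda\le n\sigma r/\sqrt k$, so Corollary 1 gives
$$\langle\Gamma_t\rangle\le(1+o(1))\,2^{\ell(\Lambda_0)}\,n\sigma s\,2^{-b}.$$
Theorem 4 is therefore sharp for each such objective as $b\to\infty$, up to a factor $1+O(\log n/n)$.

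### 3.3 Convex Case, Single-Entry Writes

In [1], each sample gradient has a single nonzero entry. Such noise has radius zero, but its width can be positive. Put
$$c_n=\frac{n}{e\,(n!)^{1/n}},\qquad\text{so that}\qquad(e\sqrt n)^{-1/n}\le c_n\le1.$$

**Lemma 1.** *Suppose $g$ has at most one nonzero entry, and the positive and negative parts of its $i$th entry each have mean at least $p_i>0$. Let $\bar p$ be the geometric mean of the $p_i$. Then $g$ has width at least $c_n\sqrt{2\pi e}\,\bar p$.*

**Theorem 5.** *Consider a regular problem with single-entry sample gradients and $\theta\sim N(0,s^2I)$, $s>0$. Suppose $p_i=\frac12\mathbf E|\partial_i\tilde f(0)|>0$ for all $i$, and let*
$$\Gamma^\circ(b)=n\sqrt{2\pi e}\,\bar p\,s\,2^{-b}.$$
*As $b\to\infty$, fixed-point Buckwild! with spacings proportional to $1/p_i$ achieves $\langle\Gamma_t\rangle\le(1+o(1))\Gamma^\circ(b)$ with $b$ bits per weight. Every stable sequential run with $b$ bits per weight, in any format, has*
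$$\langle\Gamma_t\rangle\ge(c_n-o(1))\,\Gamma^\circ(b).$$

In the setting for which Buckwild! was analyzed, then, no format saves more than $\frac1n\log(e\sqrt n)+o(1)$ bits per weight over scaled fixed point.

### 3.4 Non-Convex Case

Theorem 1 assumes nothing about the objective, or about how $v_t$ is chosen.

**Corollary 2.** *Let $f$ be differentiable, and let $\nabla\tilde f(x)$ have width at least $\sigma>0$ for every $x$. For a stable run with $b$ bits per weight and arbitrary reads $v_t$, put $G=\langle\mathbf E\|\nabla f(v_t-\theta)\|^2\rangle$. Then*
$$G\ge\frac{n\sigma^2}{4^b-1}.$$
*If $\rho(\theta)=s>0$, then also $\sqrt{G\,\langle J_t\rangle}\ge n\sigma s\,2^{-b}$.*

*Proof.* For the first bound, take $\beta=b$ in Theorem 1. For the second, (2), (3) and Jensen's inequality allow $\beta=b-\frac12\log(ns^2/\langle J_t\rangle)$. Now use $G\ge n\sigma^24^{-\beta}$. ∎

The first bound holds even if the format is designed with full knowledge of the objective. It is sharp as $n\to\infty$, by Theorem 3(b) with $s=0$. Since $v_t$ is arbitrary, the corollary also covers training with master weights: take $x_t$ to be the accumulator and $v_t$ its low-precision copy.

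## 4 Numerical Values

The numbers in this section are evaluations of our formulas; we ran no experiments.

When $\sigma=s$, Theorem 3 gives $d=s^2/(2^b-1)$. With eight bits per weight, no format has long-run error below $s^2/255$. Shannon's limit for storing $\theta$ in eight bits is $s^2/65536$.

Table 1 evaluates the upper bounds for lattices of covolume one, with covering radii from [18]. The last column comes from Corollary 1 and equals $\ell+\log(\mathbf E\|z\|/\sqrt k)$ for $z\sim N(0,I_k)$.

*Table 1: Upper bounds on the bits per weight used beyond $b^*(d)$.*

| Format | $k$ | $r$ | Every $d$ | As $d\to0$ |
|---|---|---|---|---|
| Fixed point | 1 | $1/2$ | 1.05 | 0.73 |
| $E_8$ | 8 | $1$ | 0.55 | 0.51 |
| Leech | 24 | $\sqrt2$ | 0.26 | 0.24 |

The last fixed-point entry is $\log\sqrt e$, rounded up. The factor $\sqrt e$ is a real loss when grids of equal density are compared. On a translate of $\delta\mathbb Z^n$, each step $\Delta$ satisfies $\|\Delta\|^2\ge\delta\|\Delta\|_1$. For the problem of Section 3.1, any sequential run on this grid therefore has
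$$J_{t+1}\ge J_t-2\alpha_tJ_t+\alpha_t\delta\,n\sigma\sqrt{2/\pi}.$$
If the run is stable, $\langle J_t\rangle\ge n\sigma\delta/\sqrt{2\pi}$. By (5), a lattice of the same covolume achieves $(1+o(1))\,2^{\ell}n\sigma\delta/\sqrt{2\pi e}$ as $\delta\to0$.

## 5 Conclusion

SGD with unbiased rounding must store both its estimate of the optimum and a record of its own noise. We computed both costs exactly for high-dimensional Gaussian mean estimation, and found sharp high-precision constants for general strongly convex objectives. Covering lattices are optimal for dense Gaussian noise, and fixed point is optimal for single-entry writes.

These are bounds on the recursion (4). They do not exclude gains from biased rounding, from reducing the gradient noise, or from keeping a separate average as in [8].

## A Proof of Theorem 1

Fix a law $\mu$ on $\mathbb R^n$ with finite second moment and $\rho(\mu)>0$. Define
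$$\Psi_t=\sup\mathbf E[x_t^TY],$$
where the supremum is over couplings of $(\theta,x_t)$ with a vector $Y\sim\mu$ that is independent of $\theta$. By Cauchy–Schwarz,
$$\Psi_t^2\le\mathbf E\|x_t\|^2\;\mathbf E\|Y\|^2.\tag{7}$$
If $\mu$ is centered, the independent coupling shows that $\Psi_t\ge0$. We use the fact that optimal couplings for quadratic cost exist and can be chosen measurably in a parameter [19, Theorem 4.1 and Corollary 5.22].

**Lemma 2.** *Let $\sigma_t\ge0$ be bounded and $\mathcal F_t$-measurable, and suppose the law of $g_t$ given $\mathcal F_t$ has width at least $\sigma_t$. On an extension of the probability space there is a $Y_t\sim\mu$, independent of $\theta$, with $\mathbf E[x_t^TY_t]=\Psi_t$ and the following properties. If $R_t$ is the radius of the law of $Y_t$ given $\mathcal F_t$, then*
$$\mathbf E\log R_t\ge\log\rho(\mu)-H(x_t\mid\theta)/n,\tag{8}$$
$$\Psi_{t+1}-\Psi_t\ge\alpha_t\big(n\,\mathbf E[\sigma_tR_t]-\mathbf E[\bar g_t^TY_t]\big).\tag{9}$$

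*Proof.* For each value of $\theta$, couple the conditional law of $x_t$ optimally with $\mu$. This gives a triple $(\theta,x_t,Y)$ that attains $\Psi_t$. Let $\nu_{\theta,x_t}$ be the law of $Y$ given $(\theta,x_t)$. Since $Y$ is independent of $\theta$,
$$\mathbf E\,h(\nu_{\theta,x_t})=h(\mu)-I(Y;x_t\mid\theta)\ge h(\mu)-H(x_t\mid\theta).$$

Given $\mathcal F_t$, couple $\nu_{\theta,x_t}$ optimally with the conditional law of $\bar g_t-g_t$. Draw $Y_t$ from this coupling given $(\mathcal F_t,g_t)$, conditionally independently of $x_{t+1}$.

The law of $Y_t$ given $\mathcal F_t$ is $\nu_{\theta,x_t}$. This proves (8), and shows that $(\theta,x_t,Y_t)$ has the same law as $(\theta,x_t,Y)$. In particular, $Y_t$ is admissible in the definition of $\Psi_{t+1}$. By (4),
$$\Psi_{t+1}\ge\mathbf E[x_{t+1}^TY_t]=\Psi_t-\alpha_t\mathbf E[\bar g_t^TY_t]+\alpha_t\mathbf E\big[(\bar g_t-g_t)^TY_t\big].$$
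Applying Definition 1 conditionally on $\mathcal F_t$ to the last term gives (9). ∎

*Proof of Theorem 1.* Take $\mu=N(0,I)$ and write $\beta_t=H(x_t\mid\theta)/n$. By (8) and Jensen's inequality, $\mathbf ER_t\ge2^{-\beta_t}$ and $\mathbf ER_t^2\ge4^{-\beta_t}$. The total variance of $Y_t$ given $\mathcal F_t$ is at least $nR_t^2$, so
$$\mathbf E\big\|\mathbf E[Y_t\mid\mathcal F_t]\big\|^2\le n(1-4^{-\beta_t}).$$
Since $\bar g_t$ is $\mathcal F_t$-measurable, (9) and Cauchy–Schwarz give
$$\frac{\Psi_{t+1}-\Psi_t}{\alpha_t}\ge n\sigma2^{-\beta_t}-\sqrt{n(1-4^{-\beta_t})\,\mathbf E\|\bar g_t\|^2}.$$
Apply $\langle\cdot\rangle_T$. Cauchy–Schwarz, together with the convexity and monotonicity of $2^{-\beta}$ and $4^{-\beta}$, yields
$$\frac{\Psi_T-\Psi_0}{A_T}\ge n\sigma2^{-\beta}-\sqrt{n(1-4^{-\beta})\langle\mathbf E\|\bar g_t\|^2\rangle_T}.$$
The first claim follows from $\Psi_0\ge0$ and (7). For the second, apply the first with $\beta+\eta$, let $T\to\infty$, and then let $\eta\to0$. ∎

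## B Proofs for Lattice Buckwild!

**Lemma 3.** *On a lattice with covering radius $r$, Delaunay rounding satisfies $\mathbf E\tilde Q(u)=u$ and $\mathbf E\|\tilde Q(u)-u\|^2\le2r\|u\|$.*

*Proof.* The Delaunay cells tile space. The vertices of the cell containing $u$ lie on a sphere, with center $y$ and radius $r'\le r$, that has no lattice point inside it. Write $u$ as a convex combination of these vertices, and choose a vertex with the corresponding probabilities. The mean is $u$, and the variance is
$$r'^2-\|u-y\|^2\le2r'(r'-\|u-y\|).$$
The origin is a lattice point, so $\|y\|\ge r'$. Hence $r'-\|u-y\|\le\|u\|$. ∎

*Proof of Theorem 2.* Write $\Delta_t=x_{t+1}-x_t$, $D_t=\mathbf E\|\Delta_t\|^2$ and $\pi_l=\mathbf P(\tilde\tau\ge l)$. Applying Lemma 3 to each word gives
$$D_t\le2\alpha\,\mathbf E\|g_t\|_\Lambda+\alpha^2\,\mathbf E\|g_t\|^2.\tag{10}$$

We bound the staleness as in [1]. Given $\theta$ and all earlier steps, the expectation of $\|v_t-x_t\|$ is at most
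$$U_t=\sum_{l\ge1}\pi_l\sum_j\|\Delta_{t-l}^{(j)}\|.$$
By Minkowski's inequality, $\mathbf EU_t^2\le(n/k)\,\tau^2\max_{u<t}D_u$. Since $\nabla f$ is $L$-Lipschitz, expanding $\|\xi_t+\Delta_t\|^2$ gives
$$J_{t+1}\le J_t-2\alpha\Gamma_t+D_t+2\alpha L\sqrt{J_t\,\mathbf EU_t^2}.\tag{11}$$

We prove stability by induction. Let $K\ge1$ and $\alpha\le\min(1,1/(2c))$, and suppose $J_u\le K$ for all $u\le t$. For such $u$, bounding each word separately gives
$$\mathbf E\|v_u-\theta\|^2\le\sum_{l\ge0}\pi_lJ_{u-l}\le(1+\tau)K.$$
Regularity and (10) then give $\mathbf E\|g_u\|^2\le C_1K$ and $D_u\le C_2(\alpha\sqrt K+\alpha^2K)$. The constants $C_i$ do not depend on $K$, $\alpha$ or $t$. By (11),
$$J_{t+1}\le(1-2\alpha c)K+C_2\alpha\sqrt K+C_3\alpha^{3/2}K.$$
Choose $K=\max(1,J_0,(C_2/c)^2)$. If $C_3\sqrt\alpha\le c$, then $J_{t+1}\le K$, which closes the induction.

It follows that, uniformly in $t$,
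$$\mathbf EU_t^2=O(\alpha).\tag{12}$$
Regularity now gives $\mathbf E\|g_t\|_\Lambda\le\mathbf E\|\nabla\tilde f_t(\xi_t)\|_\Lambda+O(\sqrt\alpha)$. Substitute this and (10) into (11), sum over $t<T$, and divide by $2\alpha T$. The result is (5).

For (6), let $\phi$ be the density of $N(0,wI)$. The average of $\sum_{\lambda\in\Lambda}\phi(x_0+\lambda)$ over $x_0$ in a fundamental cell is $1/\operatorname{vol}\Lambda$. Choose $x_0$ where the sum is at most this average. Then $(\operatorname{vol}\Lambda)\,\phi$ has total mass at most one on $x_0+\Lambda$, which contains every iterate. Gibbs' inequality gives
$$H(x_t)\le\frac n2\log(2\pi w)+\frac{\log e}{2w}\,\mathbf E\|x_t\|^2-\log\operatorname{vol}\Lambda.$$
Averaging over $t$ proves (6). ∎

*Proof of Corollary 1.* Fix $w>s^2$. Use the lattice $\varepsilon\Lambda$ with $\varepsilon=\sqrt{2\pi ew}\,2^{-b}/(\operatorname{vol}\Lambda)^{1/n}$. Choose $x_0$ as in Theorem 2, and then choose $\alpha$ so small that the run is stable and $C\sqrt\alpha\le\varepsilon^2$. By (5) and regularity,
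$$c\langle J_t\rangle\le\langle\Gamma_t\rangle\le\varepsilon\,\mathbf E\|\nabla\tilde f(0)\|_\Lambda+\varepsilon L\Big(\sum_jr_j^2\Big)^{1/2}\sqrt{\langle J_t\rangle}+\varepsilon^2.$$
Hence $\langle J_t\rangle=O(\varepsilon)$ and $\langle\Gamma_t\rangle\le(1+o(1))\,\varepsilon\,\mathbf E\|\nabla\tilde f(0)\|_\Lambda$. For large $b$ we also get $\langle\mathbf E\|x_t\|^2\rangle\le nw$, so the run uses $b$ bits per weight by (6). Since $w>s^2$ was arbitrary, the claim follows. ∎

## C Proofs for the Convex Case

*Proof of Theorem 3.* (a) Here $\bar g_t=\xi_t$. By (4),
$$\mathbf E[\theta^T(x_T-x_0)]=-A_T\langle\mathbf E[\theta^T\xi_t]\rangle_T,$$
so stability gives $\langle\mathbf E[\theta^T\xi_t]\rangle_T\to0$. Put $\lambda=s^2/(s^2+d)$. Since $\theta-\lambda x_t=(1-\lambda)\theta-\lambda\xi_t$,
$$\langle\mathbf E\|\theta-\lambda x_t\|^2\rangle\le n\big((1-\lambda)^2s^2+\lambda^2d\big)=\frac{ns^2d}{s^2+d}.$$
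By (3) and Jensen's inequality,
$$\liminf_T\langle I(\theta;x_t)\rangle_T\ge\frac n2\log(1+s^2/d);$$
for $s=0$ this is trivial. By (2), Theorem 1 applies with $\beta=b-\frac12\log(1+s^2/d)$. The width is at least $\sigma$ by Statement 1. Thus $d\ge\sigma^2/(4^\beta-1)$, which rearranges to $b\ge b^*(d)$.

(b) Fix $0<\gamma<d/\sqrt{\sigma^2+d}$ and $w>s^2+d$. Scale $\Lambda_0$ to have covering radius $\gamma\sqrt k$, and choose $x_0$ as in Theorem 2. By Cauchy–Schwarz,
$$\mathbf E\|\nabla\tilde f_t(\xi_t)\|_\Lambda\le\gamma\sqrt{n(J_t+n\sigma^2)}.$$
So by (5), the error $d'=\langle J_t\rangle/n$ satisfies $d'/\sqrt{\sigma^2+d'}\le\gamma+O(\sqrt\alpha)$. The left side increases with $d'$, so $d'\le d$ for small $\alpha$.

Next,
$$\mathbf E[\theta^T(x_T-x_0)]=-\alpha\sum_{t<T}\Big(\mathbf E[\theta^T\xi_t]+\mathbf E[\theta^T(v_t-x_t)]\Big).$$
By (12), the second term in each summand has size at most $\mathbf E[\|\theta\|U_t]=O(\sqrt\alpha)$. Stability therefore gives $\langle\mathbf E[\theta^T\xi_t]\rangle=O(\sqrt\alpha)$. For small $\alpha$,
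$$\langle\mathbf E\|x_t\|^2\rangle\le n(s^2+d)+O(\sqrt\alpha)\le nw.$$
By (6), the run uses $\log(\sqrt w/\gamma)+\ell(\Lambda_0)$ bits per weight. This tends to $b^*(d)+\ell(\Lambda_0)$ as $w\downarrow s^2+d$ and $\gamma\uparrow d/\sqrt{\sigma^2+d}$. ∎

*Proof of Theorem 4.* Fix $T$. Let $\mu$ be the mixture of the laws of $\xi_0,\dots,\xi_{T-1}$ with weights $\alpha_t/A_T$. Entropy is concave, and
$$h(\xi_t)\ge h(\xi_t\mid x_t)=h(\theta\mid x_t)=h(\theta)-I(\theta;x_t).$$
Hence $\log\rho(\mu)\ge\log s-\langle I(\theta;x_t)\rangle_T/n$. Apply Lemma 2 with this $\mu$ at each $t<T$. By (8) and (2),
$$\langle\mathbf E\log R_t\rangle_T\ge\log s-\langle H(x_t)\rangle_T/n.\tag{13}$$

Convexity gives
$$\nabla f(\xi_t)^TY_t\le\nabla f(\xi_t)^T\xi_t+f(Y_t)-f(\xi_t).$$
All terms are integrable, because $\nabla f$ is Lipschitz. By the choice of $\mu$, the last two terms cancel after taking expectations and averaging over $t$. So $\langle\mathbf E[\bar g_t^TY_t]\rangle_T\le\langle\Gamma_t\rangle_T$.

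By stability and (7), $\Psi_T-\Psi_0$ is bounded uniformly in $T$, even though $\mu$ depends on $T$. Summing (9) gives
$$\langle\Gamma_t\rangle_T\ge n\langle\mathbf E[\sigma_tR_t]\rangle_T-O(1/A_T).\tag{14}$$
Take $\sigma_t=\sigma$, apply Jensen's inequality to (13), and let $T\to\infty$. ∎

*Proof of Lemma 1.* Translating or negating $Y$ does not change its radius. So it suffices to take $Y$ centered, with $\rho(Y)>0$, and to find a coupling with
$$\mathbf E[Y^Tg]\ge nc_n\bar p\,2^{h(Y)/n}.$$

We first attach a random label to $g$. When entry $i$ is positive, assign the label $(i,+)$ with probability $p_i$ divided by the mean of that entry's positive part. Treat negative entries likewise, with label $(i,-)$. In all other cases assign the label $0$. Then
$$\mathbf E\big[g\,\mathbf 1\{\text{label}=(i,\pm)\}\big]=\pm p_ie_i.$$
Let $q_j$ be the probability of label $j=(i,\pm)$ given that the label is nonzero. Let $W$ take the value $w_j=\pm(p_i/q_j)e_i$ with probability $q_j$, so that $\mathbf EW=0$.

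Take any coupling of $Y$ and $W$. On label $j\ne0$, draw $Y$ from its law given $W=w_j$. On label $0$, draw it from its marginal law. This couples $Y$ with $g$, and $\mathbf E[Y^Tg]=\mathbf E[Y^TW]$.

By Kantorovich duality [19, Theorem 5.10], the maximum of $\mathbf E[Y^TW]$ is the infimum of $\mathbf E\varphi(Y)$ over functions
$$\varphi(y)=\max_j(y^Tw_j-\psi_j)\qquad\text{with}\quad\sum_jq_j\psi_j=0.$$
Fix such a $\varphi$. Averaging over $j$ shows that $\varphi\ge0$. The set $\{\varphi\le t\}$ is defined by the inequalities $\pm y_i\le q_j(t+\psi_j)/p_i$. It is therefore empty or a box whose sides $a_i$ satisfy $\sum_ip_ia_i=t$. By the AM–GM inequality, its volume is at most $(t/(n\bar p))^n$. For $\lambda>0$,
$$\int e^{-\lambda\varphi(y)}dy=\int_0^\infty\lambda e^{-\lambda t}\operatorname{vol}\{\varphi\le t\}\,dt\le\frac{n!}{(\lambda n\bar p)^n}.$$
Gibbs' inequality gives
$$h(Y)\ln2\le\lambda\,\mathbf E\varphi(Y)+\ln n!-n\ln(\lambda n\bar p).$$
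Since $h(Y)$ is finite, $\mathbf E\varphi(Y)>0$. Taking $\lambda=n/\mathbf E\varphi(Y)$ yields $\mathbf E\varphi(Y)\ge nc_n\bar p\,2^{h(Y)/n}$. ∎

*Proof of Theorem 5.* For the upper bound, take $\Lambda_i=p_i^{-1}\mathbb Z$. Then $\mathbf E\|\nabla\tilde f(0)\|_\Lambda=n$ and $(\operatorname{vol}\Lambda)^{1/n}=1/\bar p$, so Corollary 1 gives the claim.

For the lower bound, fix $\eta\in(0,1)$. Since $\nabla f(0)=0$, the positive and negative parts of $\partial_i\tilde f(0)$ both have mean $p_i$. The corresponding means for $\partial_i\tilde f(x)$ are $L$-Lipschitz in $x$. By Lemma 1, there is an $a>0$ such that $\nabla\tilde f(x)$ has width at least
$$\sigma'=(1-\eta)\,c_n\sqrt{2\pi e}\,\bar p$$
whenever $\|x\|\le a$. Every law has width at least $0$, so (13) and (14) hold with $\sigma_t=\sigma'\mathbf 1\{\|\xi_t\|\le a\}$.

Write $\bar{\mathbf E}$ for expectation followed by $\langle\cdot\rangle_T$, and put $R_*=(1-\eta)s2^{-b}$. We may assume $\langle\Gamma_t\rangle\le\Gamma^\circ(b)$, since otherwise there is nothing to prove. For all large $T$, (13) and strong convexity give
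$$\bar{\mathbf E}\ln(R_t/R_*)\ge0,\qquad n\,\bar{\mathbf E}R_t^2\le\bar{\mathbf E}\|Y_t\|^2=\bar{\mathbf E}\|\xi_t\|^2=O(R_*).$$
The implied constant depends only on the problem and on $\eta$. By Markov's inequality, the event $B=\{\|\xi_t\|>a\}$ has averaged probability $q=O(R_*)$.

Use $\ln y\le y-1$ off $B$, and $\ln y\le2\sqrt y$ on $B$. Hölder's inequality then gives
$$0\le\frac{\bar{\mathbf E}[R_t\mathbf 1_{B^c}]}{R_*}-(1-q)+2R_*^{-1/2}\big(\bar{\mathbf E}R_t^2\big)^{1/4}q^{3/4}.$$
Hence $\bar{\mathbf E}[R_t\mathbf 1_{B^c}]\ge R_*\big(1-O(\sqrt{R_*})\big)$. Substituting into (14) and letting $T\to\infty$,
$$\langle\Gamma_t\rangle\ge(1-\eta)^2\big(1-O(2^{-b/2})\big)\,c_n\Gamma^\circ(b).$$
Since $\eta$ was arbitrary, the claim follows. ∎

## D A Bound for the Last Iterate

The next result needs neither stability nor time averages. The step sizes and formats may be chosen with $T$ in mind.

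**Theorem 6.** *Consider a sequential run on the problem of Section 3.1, with $s>0$, $x_0=0$ and $\alpha_t\le1$. If $H(x_t)\le nb$ for all $t<T$, where $T\ge1$, then*
$$\frac{J_T}n\ge\Big(\frac1{s^2}+\frac1{\sigma^2}+\frac{2^{b+1}}{\sigma s}\Big)^{-1}.$$

*Proof.* Put $P_t=\prod_{u=t}^{T-1}(1-\alpha_u)$ and $\omega_t=\alpha_tP_{t+1}=P_{t+1}-P_t$. By (4), $\mathbf E[x_t\mid\theta]=a_t\theta$, where $a_t=1-\prod_{u<t}(1-\alpha_u)$. Note that $a_tP_t=\sum_{u<t}\omega_u$.

Let $V_t=\mathbf E\|x_t-a_t\theta\|^2/n$. The sample noise and the rounding error are orthogonal to each other and to the past, so $V_{t+1}\ge(1-\alpha_t)^2V_t+\alpha_t^2\sigma^2$. Hence
$$V_T\ge P_t^2V_t,\qquad V_T\ge\sigma^2\sum_{t<T}\omega_t^2.\tag{15}$$

Let $\beta_t=H(x_t\mid\theta)/n$. For $1\le t<T$, combine (2), (3) with $\chi(x)=x/a_t$, and (15) to get
$$2^{-\beta_t}\ge\frac{2^{-b}s\,a_t}{\sqrt{V_t}}\ge\frac{2^{-b}s}{\sqrt{V_T}}\sum_{u<t}\omega_u.$$
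The outer inequality is trivial for $t=0$.

Apply Lemma 2 with $\mu=N(0,I)$. Here $\mathbf E[\bar g_t^TY_t]=\mathbf E[(x_t-\theta)^TY_t]=\Psi_t$, so
$$\Psi_{t+1}\ge(1-\alpha_t)\Psi_t+\alpha_tn\sigma2^{-\beta_t}.$$
Also $\Psi_T\le n\sqrt{V_T}$, because $Y$ is centered and independent of $\theta$. Unrolling the recursion gives
$$V_T\ge\sigma s2^{-b}\sum_{u<t<T}\omega_u\omega_t=\sigma s2^{-b-1}\Big(a_T^2-\sum_{t<T}\omega_t^2\Big).$$
By (15), this implies $V_T\ge a_T^2\big(\sigma^{-2}+2^{b+1}/(\sigma s)\big)^{-1}$. Finally, $J_T/n=(1-a_T)^2s^2+V_T$, and minimizing over $a_T$ proves the theorem. ∎
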